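# Exact Limits of Lossless Pruning in Deep Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian and Klabjan showed that a wide network with independent random weights is approximately preserved when $D^{1-\alpha}$ of the $D$ weights of each internal layer are pruned. We determine how much can be pruned from a ReLU network with no error at all, optimizing over all masks. Let the input dimension be $d_0$, and let the width be any fixed power of $d_0$ with exponent above $3/2$. The largest prunable fraction of layer $k$ is asymptotically $\Phi(-R)+\frac14e^{-R^2/2}$, where $\Phi$ is the standard normal distribution function and $R=\frac{3\pi}{k}\sqrt{\frac12d_0\log d_0}$. We also find, with exact constants, the depth at which the first weight can be pruned, the larger depth at which the first neuron can be pruned, and the layer at which $D^{1-\alpha}$ weights can be pruned. One forward pass produces an asymptotically optimal mask. The formulas are the same for uniform and Gaussian weights, and they extend to masks that are exact on all but a small fraction of an input distribution.

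## 1 Introduction

Pruning reduces the cost of a neural network by setting some weights to zero. A guarantee for pruning involves two quantities: the number of weights removed, and the distance between the pruned network and its target.

Qian & Klabjan (2021) give such guarantees for targets with independent random weights. They leave the surviving weights unchanged and measure the error uniformly over the unit ball. They show that random and magnitude-based pruning can remove $\lfloor D^{1-\alpha}\rfloor$ of the $D$ weights of each internal layer with error at most $\epsilon$. The pruned fraction tends to zero, and the required width tends to infinity as $\epsilon\to0$. At the variance-preserving scale, this width is also exponential in the depth.

In this work, we ask how much of their conclusion can be kept at $\epsilon=0$ and polynomial width, if any mask may be used. The answer depends on the position of the layer. Early layers cannot lose a single weight. The count $D^{1-\alpha}$ is reached at an explicit layer of order $\sqrt{d_0/\alpha}$. At layers of order $\sqrt{d_0\log d_0}$, the prunable fraction rises from $0$ to $3/4$ along an explicit curve. Each construction is matched by a bound over all masks, including masks chosen with full knowledge of the weights.

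These counts follow from a description of the prunable weights. We run the network on one input and assign to each weight a score computed from the pre-activations at its two ends. The weights whose score is above a threshold can all be pruned together, and no lossless mask prunes a weight whose score is slightly below it.

Section 2 reviews earlier work and Section 3 fixes the notation. Section 4 states the results and outlines the argument, and Section 5 discusses their limits. Appendix A contains the lemmas and Appendix B proves the theorems.

## 2 Literature Review

**Theoretical Study of Approximate Pruning.** Malach et al. (2020) approximate a target by pruning a different, larger random network. In that setting, Ferré et al. (2026) separate weight pruning from neuron pruning. Qian & Klabjan (2021) prune the target itself, and we use their model. El Cheairi et al. (2025) reach a constant pruned fraction in wide networks, with rescaled weights and an error averaged over the data. Koyuncu (2026) describes magnitude-based pruning at infinite width on finitely many inputs. All of these results allow a nonzero error.

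**Lossless Compression and Dead Neurons.** Serra et al. (2020; 2021) compress trained networks exactly, using integer programming to find neurons that never change sign. Lu et al. (2020) and Rister & Rubin (2020) bound the probability that a whole random network is dead. Brownlowe et al. (2024) compute the probability that a second-layer neuron is never active when the first layer has at most $d_0+1$ neurons.

Closest to our construction is an observation of Rolnick & Kording (2020), developed by Grigsby et al. (2023): a weight between two neurons that are never active together can be perturbed without changing the function. Grigsby et al. find experimentally that redundancy of parameters grows with depth. We determine how many such weights there are, show that almost all of them can be deleted simultaneously, and show that no other mechanism helps.

**Geometry of Deep Random Networks.** At infinite width, angles between inputs evolve by the kernel of Cho & Saul (2009) and are asymptotic to $3\pi/k$ after $k$ layers (Hayou et al., 2019). Finite-width versions for Gaussian weights appear in Buchanan et al. (2021), Jakub & Nica (2024), and Matzberger & Prochno (2026). Our Lemma 3 follows the martingale approach of Buchanan et al. and covers non-Gaussian weights. Our treatment of maxima is modeled on the random energy model of Derrida (1981). It combines a second moment bound with concentration, as in Frieze (1990).

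## 3 Preliminaries and Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_3$ for the $\ell_3$ norm, and $t_-=\max\{-t,0\}$. The unit sphere of $\mathbb R^{d_0}$ is $\mathbb S$, with coordinate vectors $e_1,\dots,e_{d_0}$, and $B(x,r)$ is a closed ball.

The target network has depth $l\ge3$ and the form
$$F(x)=W_l\,\sigma(W_{l-1}\cdots\sigma(W_1x)),\qquad \sigma(t)=\max\{t,0\}.$$
All hidden layers have width $d\ge d_0$, the output dimension is arbitrary, and $D=d^2$. A weight-subnetwork $f$ is obtained by a mask that sets some entries of $W_2,\dots,W_{l-1}$ to zero. We refer to the entry $(W_k)_{i,j}$ as the weight $(k,i,j)$. Pruning a hidden neuron means pruning its row of $W_k$, or its column of $W_2$ if it lies in the first layer.

Fix a constant $K$. A random variable is *admissible* if it has variance one and the law of $T(\gamma)$, where $\gamma$ is standard normal and $T$ is odd, strictly increasing and $K$-Lipschitz. For $K\ge2$, this includes $\mathcal N(0,1)$ and $\mathcal U[-\sqrt3,\sqrt3]$.

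We use two criteria for a mask to be *lossless*. Each has a parameter $H$.

- **(U)** We require $f=F$ on the unit ball, and hence everywhere. Here $H=\frac12d_0\log d_0$.
- **(P)** We require $\mu\{f\ne F\}\le e^{-H}$. Here $H$ is given, and $\mu$ is a nonrandom probability measure on $\mathbb S$ satisfying
$$\sup_{x\in\mathbb S}\mu(B(x,r_*))\le e^{-(1-o(1))H},\qquad r_*=H^{-1/2}\log^3d. \tag{1}$$

Under either criterion, we set
$$R_k=\frac{3\pi\sqrt H}{k},\qquad k_0=\frac{\sqrt H}{\log^2d},\qquad \psi(R)=\Phi(-R)+\frac14e^{-R^2/2}.$$

All limits are taken as $d\to\infty$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $d^{-\omega(1)}$. Our estimates are uniform in layers, neurons and inputs, so polynomially many such events may be intersected. The positive constants $c,C$ depend only on parameters declared fixed.

## 4 Lossless Pruning of Fully-connected Neural Networks

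### 4.1 The Prunable Weights

Suppose that the weights of layer $k$ have standard deviation $\tau_k$, and let $w_{k,i}$ be row $i$ of $W_k/\tau_k$. Let $y_0(x)=x$ and $y_k(x)=\sigma(W_ky_{k-1}(x))$. Put $u_k(x)=y_k(x)/\|y_k(x)\|$, with $0/0=0$, and define
$$z_{k,i}(x)=w_{k,i}\cdot u_{k-1}(x),\qquad g_{k,i}=z_{k,i}(e_1).$$
Neuron $(k,i)$ is *active* at $x$ if $z_{k,i}(x)>0$. The *score* of the weight $(k,i,j)$ is
$$\Gamma_{k,i,j}=\sqrt{(g_{k,i})_-^2+(g_{k-1,j})_-^2}.$$

For $\eta\in(0,1)$, the mask $M^\eta$ does two things in each layer $k_0\le k<l$. It prunes every neuron with $g_{k,i}<-(1+\eta)R_k$, and it prunes every weight with $\Gamma_{k,i,j}>(1+2\eta)R_k$. It is determined by one forward pass at $e_1$.

**Theorem 1.** *Consider either criterion, fix $\kappa>0$, and suppose that*

*(i) the weights are independent, and the entries of $W_k/\tau_k$ are admissible for some $\tau_k>0$;*

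*(ii) $d^\kappa\le H\le d^{2/3-\kappa}$;*

*(iii) $l\le\sqrt H\log d$.*

*For every fixed $\eta\in(0,1)$, the following hold w.o.p.*

*(a) The mask $M^\eta$ is lossless. So is the mask that performs only its neuron deletions.*

*(b) Every lossless mask keeps all weights in layers $k<k_0$, and all weights with $\Gamma_{k,i,j}\le(1-\eta)R_k$.*

Assumption (i) includes the uniform weights of Theorem 1 of Qian & Klabjan, at every scale, and allows different laws within a layer. Under (U), assumption (ii) allows $d=d_0^A$ for every fixed $A>3/2$. Assumption (iii) includes the whole transition, since $R_k\to0$ at the end of its range.

The uniform measure on $\mathbb S$ satisfies $\mu(B(x,r))\le r^{d_0-1}$ for $r\le1$. Under (ii), it therefore satisfies (1) whenever $H\le\frac12d_0\log d_0$, because then $H\le\frac12d_0\log H$ for large $d$. In particular, (P) allows $d_0=d$. Another example is the empirical measure of $n$ points at mutual distances above $2r_*$, with $H=\log(2n)$. There, lossless means exact at every point.

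### 4.2 Compression Ratios and Critical Depths

Let $N_k$ be the largest number of weights of layer $k$ that a lossless mask prunes.

**Theorem 2.** *Suppose that (i)–(iii) hold.*

*(a) In probability,*
$$\max_{1<k<l}\left|\frac{N_k}{D}-\psi(R_k)\right|\to0.$$
*A single lossless mask attains these fractions, up to $o(1)$, in all layers.*

*(b) Fix $\alpha>0$, and let $k<l$ satisfy*
$$k=(1+o(1))\,\frac{3\pi}{2}\sqrt{\frac{H}{\alpha\log d}}.$$
*With probability tending to one, $N_k=D^{1-\alpha+o(1)}$ if $\alpha<1$, and $N_k=0$ if $\alpha>1$.*

Part (b) locates the layer at which the count of Qian & Klabjan becomes achievable without error. Part (a) shows that later layers allow a constant fraction, which increases to $\psi(0)=3/4$.

The next result concerns the network as a whole. Define
$$l_{\rm w}=3\pi\sqrt{\frac{H}{\log(d^4H)}},\qquad l_{\rm n}=3\pi\sqrt{\frac{H}{\log(d^2H)}}.$$

**Theorem 3.** *Suppose that (i)–(iii) hold, and fix $\theta\in(0,1)$. The probability that some lossless mask prunes a weight tends to $0$ if $l\le(1-\theta)l_{\rm w}$, and to $1$ if $l\ge(1+\theta)l_{\rm w}$. The same holds for pruning a neuron, with $l_{\rm n}$ in place of $l_{\rm w}$.*

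Between these two depths, weights can be pruned without error although every neuron is needed. For example, under (U) with $d=d_0^2$, the thresholds are as follows.

| What can be pruned | Asymptotic depth or layer |
|---|---|
| A first weight | $\pi\sqrt{d_0/2}$ |
| A first neuron | $3\pi\sqrt{d_0/10}$ |
| $D^{1-\alpha+o(1)}$ weights of a layer | $\frac{3\pi}{4}\sqrt{d_0/\alpha}$ |
| A fraction $\psi(R)$ of a layer | $\frac{3\pi}{R}\sqrt{\frac12d_0\log d_0}$ |

### 4.3 Further Discussions and Proof Outlines

After $k$ layers, well-separated inputs have images at mutual distances close to $s=3\pi/k$. Seen from their center, these images are nearly orthogonal vectors of length $s/\sqrt2$. Over $e^H$ such inputs, a pre-activation can therefore move by about $(s/\sqrt2)\sqrt{2H}=R_k$. The sphere contains about $k^{d_0}$ inputs at the relevant separation $1/k$, which explains the value of $H$ under (U).

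For two neurons, the available displacements form a disc of radius $R_k$. The score is the distance from their pre-activations at $e_1$ to the positive quadrant. Thus the two neurons can be active together when the score is below $R_k$, and cannot when it is above. The function $\psi(R)$ is the probability that a planar standard normal vector lies at distance more than $R$ from that quadrant.

Two further arguments turn this picture into a statement about masks. First, deleting negative weights could activate a neuron that was inactive. We show that, at any one input, only boundedly many deleted weights of a partly pruned row carry a signal, and that the row then has a sufficient margin. Second, a mask could try to cancel one deletion against others. Lemma 6 rules out exact cancellation.

The results under (U) also hold if equality is required only on the cube $[0,1]^{d_0}$. The construction applies unchanged. For the converse, we condition the uniform measure on the positive orthant, which costs only a factor $2^{d_0}=e^{o(H)}$ in (1).

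## 5 Discussion and Future Works

We have determined, to leading order, the optimal amount of lossless pruning for random ReLU networks under (i)–(iii). The construction under (U) is valid for every tolerance $\epsilon$ and every scale of the weights.

The converse concerns exact equality. Since a given network has finitely many masks, it persists under (U) for all sufficiently small $\epsilon$, but we do not bound how small $\epsilon$ must be. A version with polynomially small error would be of interest. Our proof uses $lH\ll d$, which leads to the exponent $2/3$ in (ii), and we make no claim outside that range. We also do not treat trained weights or convolutional layers. In the latter, the receptive field grows while the angles contract, and this may change the thresholds.

## A Supporting Lemmas

We assume (i)–(iii) throughout. By homogeneity, we may take $\tau_k=\sqrt{2/d}$ for all $k$. The assumptions give
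$$lH\le d^{1-3\kappa/2}\log d,\qquad l\le d^{1/3}\log d,\qquad R_k\ge 1/\log d\quad(k<l). \tag{2}$$
Also $d_0\to\infty$. Under (P), this follows from (1), since $(3/r_*)^{d_0}$ balls of radius $r_*$ cover $\mathbb S$.

We use the following known facts. The first three are standard; see Vershynin (2018).

- *Concentration.* An $L$-Lipschitz function of independent admissible variables deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2K^2L^2)}$. In particular, linear forms in them are sub-Gaussian. It follows that w.o.p., for all $k<l$, we have $\|W_k\|\le C$ and all entries of the rows $w_{k,i}$ are at most $\log d$ in absolute value.
- *Bernstein's inequality.* Let $S$ be a sum of $d$ independent centered variables with sub-exponential norms at most $C/d$. Then $\mathbb Ee^{\lambda S}\le e^{C\lambda^2/d}$ for $|\lambda|\le cd$.
- *Sudakov's inequality.* If the points of a finite set $V$ are at mutual distances at least $r$, and $\gamma$ is a standard normal vector, then $\mathbb E\max_{v\in V}\gamma\cdot v\ge cr\sqrt{\log|V|}$.
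- *The Berry–Esseen bound* (Bentkus, 2005). Let $Z_i$ be independent centered vectors in $\mathbb R$ or $\mathbb R^2$ whose sum has identity covariance. On every convex set, the law of the sum differs from the standard normal law by at most $C\sum_i\mathbb E\|Z_i\|^3$.

In the first two lemmas, $w$ is a vector of at most $d$ independent admissible variables.

**Lemma 1.** *Let $\|v\|_3\le Cd^{-1/6}$. For $\lambda=o(\sqrt d)$,*
$$\log\mathbb Ee^{\lambda w\cdot v}=\tfrac12\lambda^2\big(\|v\|^2+o(1)\big). \tag{3}$$
*Let $a\to\infty$ with $a=o(\sqrt d)$. If $\|v\|\le1+o(1)$, then $\mathbb P(w\cdot v\ge a)\le e^{-(1/2-o(1))a^2}$. If $\|v\|\to1$, then $\mathbb P(w\cdot v\ge a)=e^{-(1/2+o(1))a^2}$.*

*Proof.* An admissible variable $X$ satisfies $|\log\mathbb Ee^{tX}-t^2/2|\le C|t|^3$. For $|t|\le1$ this is Taylor's theorem, and for $|t|>1$ both terms lie in $[0,Ct^2]$. Summing over coordinates gives an error of at most $C|\lambda|^3d^{-1/2}$, which proves (3).

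The upper bound is Chernoff's inequality. If $\|v\|\to1$, then $a^{-2}\log\mathbb Ee^{ta\,w\cdot v}\to t^2/2$ for every real $t$. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $w\cdot v/a$ satisfies a large deviation principle with speed $a^2$ and rate function $t^2/2$. This gives the last claim. ∎

**Lemma 2.** *(a) Let $V$ be a finite set of unit vectors at mutual distances at least $r$, with $r\sqrt{\log|V|}\ge c\log^2d$. Then w.o.p. $\max_{v\in V}w\cdot v>0$.*

*(b) Fix $a,\theta>0$, and let $s>0$. Suppose that $|V|=\lceil e^{a^2H}\rceil$ and that, uniformly over distinct $v,v'\in V$,*
$$\|v\|^2=(1+o(1))\frac{s^2}2,\qquad \|v\|_3\le Csd^{-1/6},\qquad \|v+v'\|^2\le(1+o(1))s^2. \tag{4}$$
*Then w.o.p. $\max_{v\in V}w\cdot v\ge(a-\theta)s\sqrt H$.*

*Proof.* (a) Let $\varepsilon_i$ be independent random signs, and put $A(t)=\mathbb E\max_v\sum_i\varepsilon_it_iv_i$. The function $A$ is convex, positively homogeneous, and even in each coordinate. Hence it is nondecreasing in each $|t_i|$. Since $\mathbb E|w_i|\ge c$, symmetry and Jensen's inequality give $\mathbb E\max_vw\cdot v\ge cA(\mathbf 1)$. For a standard normal vector $\gamma$,
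$$\mathbb E\max_v\gamma\cdot v\le \mathbb E\|\gamma\|_\infty\,A(\mathbf 1)\le C\sqrt{\log d}\,A(\mathbf 1).$$
Sudakov's inequality now gives $\mathbb E\max_vw\cdot v\ge c\log^{3/2}d$. The maximum is $1$-Lipschitz in $w$, so concentration proves (a).

(b) Let $Z$ count the vectors $v$ with $w\cdot v\ge as\sqrt H$. By Lemma 1, each vector is counted with probability $e^{-(a^2+o(1))H}$. Applying that lemma to $(v+v')/s$, two distinct vectors are both counted with probability at most $e^{-(2a^2-o(1))H}$. Therefore
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge e^{-o(H)}.$$
The maximum is $s$-Lipschitz in $w$, so it is within $\theta s\sqrt H/2$ of its mean with probability at least $1-2e^{-cH}$. This event must intersect $\{Z>0\}$. The mean is thus at least $(a-\theta/2)s\sqrt H$, and (b) follows. ∎

We next follow two inputs through the network. Call a vector $v$ *flat* if $\|v\|_3\le C_0d^{-1/6}\|v\|$, where $C_0$ is a sufficiently large constant depending on $K$.

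**Lemma 3.** *Fix distinct $x,x'\in\mathbb S$, and put $r_j=\|u_j(x)-u_j(x')\|$.*

*(a) Let $\log d\le t\le cd$ and $E=C(\sqrt{lt/d}+lt/d)$. With probability at least $1-Ce^{-t}$, for all $j<l$,*
$$r_j\le e^Er_0,\qquad e^{-E}\le\|y_j(x)\|\le e^E.$$

*(b) With probability $1-e^{-\omega(H)}$, the following hold for all $1\le j<l$. We have $\|y_j(x)\|=1+o(1)$, the vectors $u_j(x)$ and $u_j(x)-u_j(x')$ are flat, and*
$$\frac{c}{j+1/r_0}\le r_j\le\frac{C}{j+1/r_0}. \tag{5}$$
*For $j\ge k_0-2$ we have $r_j\le(1+o(1))3\pi/j$. If also $r_0\ge r_*$, then $r_j=(1+o(1))3\pi/j$.*

*Proof.* **The mean of one step.** Let $u,u'$ be unit vectors at distance $r>0$, and let $W$ be an independent layer with normalized rows $w_i$. Put
$$b=\sigma(Wu),\quad b'=\sigma(Wu'),\quad \Delta=\frac{u-u'}r,\quad X_i=w_i\cdot\frac{u+u'}2,\quad Y_i=w_i\cdot\Delta.$$
By symmetry, $\mathbb E\|b\|^2=\mathbb E\|b'\|^2=1$. For real $p,p'$ we have
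$$(\sigma(p)-\sigma(p'))^2+(\sigma(-p)-\sigma(-p'))^2=(p-p')^2-2(pp')_-.$$
Using symmetry again,
$$m^2:=\mathbb E\|b-b'\|^2=r^2\Big(1-\frac2d\sum_i\mathbb E\,\sigma\big(Y_i^2/4-X_i^2/r^2\big)\Big). \tag{6}$$
In particular, $r/\sqrt2\le m\le r$.

**The fluctuations.** Define
$$S=\Big(\|b\|^2-1,\ \ \|b'\|^2-1,\ \ \frac{\|b-b'\|^2}{m^2}-1,\ \ \frac{\|b\|^2-\|b'\|^2}{m}\Big).$$
Since $|b_i-b_i'|\le\sqrt{2/d}\,r|Y_i|$, Bernstein's inequality applies to each coordinate of $S$, uniformly in $r$. Thus $\|S\|\le C\sqrt{t/d}\le1/10$ with probability at least $1-8e^{-2t}$. The distance $r_+$ between $b/\|b\|$ and $b'/\|b'\|$ satisfies
$$\frac{r_+^2}{m^2}=\frac{\|b-b'\|^2-(\|b\|-\|b'\|)^2}{m^2\|b\|\|b'\|}=\frac{1+S_3-S_4^2/(\|b\|+\|b'\|)^2}{\sqrt{(1+S_1)(1+S_2)}}.$$
On the preceding event, it follows that
$$\log\frac{r_+}m=\frac{S_3}2-\frac{S_1+S_2}4+O(t/d),\qquad \log\|b\|=\frac{S_1}2+O(t/d).$$

Apply this at each layer, conditionally on the earlier layers, and let $m_i$ be the value of $m$ at layer $i$. Stop after the first layer at which the bound on $\|S\|$ fails. Such a layer exists with probability at most $8le^{-2t}\le8e^{-t}$.

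The stopped partial sums of each coordinate of $S$ form a martingale. Apply the maximal inequality to its exponential supermartingale, with $\lambda=\pm\sqrt{td/l}$. With probability at least $1-8e^{-t}$, all these sums are at most $C\sqrt{lt/d}$ in absolute value. Consequently, for all $j<l$,
$$\Big|\sum_{i\le j}\log\frac{r_i}{m_i}\Big|\le E,\qquad \big|\log\|y_j(x)\|\big|\le E. \tag{7}$$
Since $m_i\le r_{i-1}$, this proves (a). For (b), take $t=d^{\kappa/2}H$. Then $E=o(1)$ by (2).

**Flatness.** For a fixed unit vector $v$, we have $\mathbb E\|Wv\|_3\le Cd^{-1/6}$. This norm is $\sqrt{2/d}$-Lipschitz in the normalized entries of $W$. It is therefore at most $Cd^{-1/6}$ with probability at least $1-2e^{-cd^{2/3}}=1-e^{-\omega(H)}$.

When $\|S\|\le1/10$, we have $r_+\ge r/2$ and, coordinate by coordinate,
$$\frac{|b|}{\|b\|}\le2|Wu|,\qquad \Big|\frac b{\|b\|}-\frac{b'}{\|b'\|}\Big|\le Cr\big(|W\Delta|+|Wu'|\big).$$
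So both new unit vectors and their difference are flat, whether or not the old ones were. We take a union bound over the layers.

**Comparison with Gaussian weights.** For Gaussian weights, the formula of Cho & Saul (2009) gives $m=\phi(r)$, where
$$\phi(r)^2=r^2-\frac2\pi(\sin\vartheta-\vartheta\cos\vartheta),\qquad r=2\sin(\vartheta/2).$$
The function $h(r)=1/\phi(r)-1/r$ is continuous and positive on $(0,2]$. Taylor expansion gives $h(r)=1/(3\pi)+O(r)$. Hence $c\le h\le C$.

From the second layer on, $u$ and $u'$ are nonnegative, so $\|u+u'\|\ge\sqrt2$. Moreover, $u+u'\perp\Delta$, and $u,u',\Delta$ are flat. The Berry–Esseen bound thus applies to $(2X_i/\|u+u'\|,Y_i)$ with error $Cd^{-1/2}$.

For $\lambda>0$, the set $\{Y^2/4-X^2/r^2>\lambda\}$ is a disjoint union of two convex sets. Its probability is at most $2e^{-c\lambda}$ under both the true and the Gaussian law. Integrating over $\lambda$, and splitting the integral at $C\log d$, we obtain from (6)
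$$m=\phi(r)\big(1+O(d^{-1/2}\log d)\big).$$

**The recursion.** These errors sum to $o(1)$ over all layers, by (2). Together with (7), this gives numbers $\Lambda_i$ with $\max_i|\Lambda_i|=o(1)$ and $r_i=\phi(r_{i-1})e^{\Lambda_i-\Lambda_{i-1}}$ for $i\ge2$. Equivalently,
$$\frac{e^{\Lambda_i}}{r_i}=\frac{e^{\Lambda_{i-1}}}{r_{i-1}}+e^{\Lambda_{i-1}}h(r_{i-1}).$$
Summing yields
$$\frac1{r_j}=(1+o(1))\Big(\frac1{r_1}+\sum_{i=1}^{j-1}h(r_i)\Big).$$
Since $r_0/2\le r_1\le2r_0$ and $c\le h\le C$, we obtain (5). In turn, (5) shows that the sum equals $j/(3\pi)+O(\log(j+1))$. The last two claims follow because $k_0\to\infty$ and $1/r_*=o(k_0)$. ∎

We center the images by setting
$$v_j(x)=u_j(x)-\frac1{d_0}\sum_{a=1}^{d_0}u_j(e_a),\qquad \xi_{k,i}(x)=w_{k,i}\cdot v_{k-1}(x).$$

**Lemma 4.** *Fix $x,x'\in\mathbb S$. With probability $1-e^{-\omega(H)}$, the following hold for all $k_0\le k<l$ and $j\in\{k-2,k-1\}$, with $s=3\pi/k$. We have*
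$$\|v_j(x)\|^2\le(1+o(1))\frac{s^2}2,\qquad \|v_j(x)\|_3\le Csd^{-1/6}. \tag{8}$$
*If $x,x',e_1,\dots,e_{d_0}$ are at mutual distances at least $r_*$, then $v_j(x)$ and $v_j(x')$ satisfy (4).*

*Proof.* Apply Lemma 3(b) to all distinct pairs among these points. We have the identity
$$\|v_j(x)\|^2=\frac1{d_0}\sum_a\|u_j(x)-u_j(e_a)\|^2-\frac1{2d_0^2}\sum_{a,a'}\|u_j(e_a)-u_j(e_{a'})\|^2.$$
The subtracted term is $(1+o(1))s^2/2$, since $d_0\to\infty$. The first term is at most $(1+o(1))s^2$, with asymptotic equality in the separated case. The $\ell_3$ bound holds because $v_j(x)$ is an average of flat vectors of length $O(s)$. In the separated case, $\|v_j(x)-v_j(x')\|=(1+o(1))s$, so the parallelogram law gives the last part of (4). ∎

By (8) and concentration, w.o.p. $|\xi_\nu(e_1)|\le s\log d=o(R_k)$ for every $k\ge k_0$ and every neuron $\nu$ of layer $k-1$ or $k$. On this event, for all $x$,
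$$z_\nu(x)-g_\nu=\xi_\nu(x)-\xi_\nu(e_1)=\xi_\nu(x)+o(R_k). \tag{9}$$

The next lemma passes from finitely many inputs to the whole sphere.

**Lemma 5.** *Under (U), there is a fixed set $\mathcal N\subset\mathbb S$ of size at most $e^{CH}$ with the following property. W.o.p., every $x\in\mathbb S$ has a point $x'\in\mathcal N$ such that $y_j(x)\ne0$ and $\|u_j(x)-u_j(x')\|\le Cd^{-3}$ for all $j<l$.*

*Proof.* Let $n_0=\lceil4\log d\rceil$ and $n_1=ln_0$. For $n_0\le n\le n_1$, choose an $e^{-n}$-net $\mathcal N_n$ of $\mathbb S$ with at most $e^{2nd_0}$ points. Take $\mathcal N=\mathcal N_{n_0}$. Its size is as claimed, since $d_0\log d\le CH$.

For $n>n_0$, apply Lemma 3(a) with $t=4nd_0$ to each point of $\mathcal N_n$ and a nearest point of $\mathcal N_{n-1}$. If the two coincide, only the norm bound is needed, and any second point may be used. By (2), $t=o(d)$ and $E\le n/4$. A union bound shows that, w.o.p., the normalized images of each such pair stay within $e^{1-3n/4}$ of each other. It also gives $\|y_j(x'')\|\ge e^{-n_1/4}$ for all $x''\in\mathcal N_{n_1}$.

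Given $x$, choose $x''\in\mathcal N_{n_1}$ within $e^{-n_1}$ of it. Since $\|W_j\|\le C$,
$$\|y_j(x)-y_j(x'')\|\le C^le^{-n_1}\le e^{-3n_1/4}.$$
Hence $y_j(x)\ne0$ and $\|u_j(x)-u_j(x'')\|\le2e^{-n_1/2}\le d^{-3}$. Following nearest points from $x''$ down to $\mathcal N_{n_0}$ adds at most $\sum_{n>n_0}e^{1-3n/4}\le Cd^{-3}$. ∎

An input $x$ *uses* the weight $(k,i,j)$ if $y_{l-1}(x)\ne0$ and the neurons $(k,i)$ and $(k-1,j)$ of the target are both active at $x$.

**Lemma 6.** *Fix a probability measure $\mu$ on $\mathbb S$. Almost surely, for $\mu$-almost every $x$, every mask with $f(x)=F(x)$ keeps all weights used by $x$.*

*Proof.* Fix $x$. To a path $p=(i_1,\dots,i_{l-1})$ of hidden neurons, associate the polynomial in the weights
$$Q_p=(W_l)_{1,i_{l-1}}(W_{l-1})_{i_{l-1},i_{l-2}}\cdots(W_2)_{i_2,i_1}(W_1x)_{i_1}.$$
These polynomials are nonzero, and different paths share no monomial. A nonzero polynomial in independent atomless variables is almost surely nonzero. So, almost surely, the sums $\sum_{p\in\Pi}Q_p$ are distinct for distinct sets $\Pi$ of paths.

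The first coordinate of $F(x)$ is the sum over the paths whose neurons are all active in $F$. The first coordinate of $f(x)$ is the sum over the paths whose neurons are all active in $f$ and whose weights are all kept. If $f(x)=F(x)$, these two sets coincide.

If $x$ uses a weight, then every hidden layer has an active neuron, so the weight lies on an active path of $F$. It is therefore kept. Fubini's theorem completes the proof. ∎

## B Proofs

### B.1 Proof of Theorem 1(a)

Put $q=\lceil4/\eta^2\rceil$. Call $x\in\mathbb S$ *good* if both of the following hold:

- $\|y_j(x)\|\ge\frac12\|y_{j-1}(x)\|$ for all $1\le j<l$;
- for every $k_0\le k<l$ and every set $I$ of at most $q$ neurons from layers $k-1$ and $k$,
$$\Big(\sum_{\nu\in I}(z_\nu(x)-g_\nu)^2\Big)^{1/2}\le(1+\eta)R_k. \tag{10}$$

We show that the relevant inputs are good, and then that the mask changes nothing at a good input.

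**Step 1: a fixed input.** Let $\theta=\eta/4$. Fix $x$, $k$, $I$ and a unit vector $b\in\mathbb R^I$, and put $s=3\pi/k$. Let $\mathcal A_j$ be the event (8), which depends only on the first $j$ layers. Integrating first over layer $k$ and then over layer $k-1$, we obtain from (3)
$$\mathbb E\Big[\exp\Big(\frac{\sqrt2\lambda}{s}\sum_{\nu\in I}b_\nu\xi_\nu(x)\Big)\mathbf 1_{\mathcal A_{k-2}\cap\mathcal A_{k-1}}\Big]\le e^{(1+o(1))\lambda^2/2}$$
for $\lambda=(1+\theta)\sqrt{2H}$. Since $R_k=s\sqrt H$, Markov's inequality and Lemma 4 give
$$\mathbb P\Big(\sum_{\nu\in I}b_\nu\xi_\nu(x)>(1+\theta)R_k\Big)\le e^{-((1+\theta)^2-o(1))H}.$$

Take a union bound over $k$, $I$, and a sufficiently fine net of directions $b$. The size of this net depends only on $\eta$, so there are $e^{o(H)}$ choices in all. We conclude, using also Lemma 3(b), that with probability at least $1-e^{-(1+2\theta)H}$,
$$\|y_j(x)\|=1+o(1)\ \text{ for all }j,\qquad \Big(\sum_{\nu\in I}\xi_\nu(x)^2\Big)^{1/2}\le(1+2\theta)R_k\ \text{ for all }k,I. \tag{11}$$
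On the event (9), an input satisfying (11) is good.

**Step 2: all relevant inputs.** Under (P), Fubini's theorem and Markov's inequality show that, w.o.p., (11) fails on a set of measure at most $e^{-H}$.

Under (U), choose an $H^{-(1+\theta)/2}$-net $\mathcal N'$ of $\mathbb S$ with
$$|\mathcal N'|\le\big(3H^{(1+\theta)/2}\big)^{d_0}=e^{(1+\theta+o(1))H}.$$
W.o.p., (11) holds at every point of $\mathcal N'$.

Pair each point $x'$ of the set $\mathcal N$ of Lemma 5 with a nearest point $x''\in\mathcal N'$. By Lemma 3(b), w.o.p. all these pairs satisfy $\|y_j(x')\|=1+o(1)$ and $\|u_j(x')-u_j(x'')\|\le CH^{-(1+\theta)/2}$. Each row is independent of the earlier layers. Its sub-Gaussian tail, with a union bound over at most $e^{CH}$ pairs, therefore gives w.o.p.
$$|z_\nu(x')-z_\nu(x'')|\le CH^{-\theta/2}$$
for all these pairs and all hidden neurons $\nu$. By (2), this is $o(R_k)$.

Finally, pass from an arbitrary $x$ to the point $x'$ given by Lemma 5. This changes each $z_\nu$ by $O(d^{-2})$. It changes each ratio $\|y_j\|/\|y_{j-1}\|=\|\sigma(W_ju_{j-1})\|$ by $O(d^{-3})$. Hence, w.o.p., every $x\in\mathbb S$ is good.

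**Step 3: the mask at a good input.** Fix a good $x$. We prove by induction on $k$ that $f$ and $F$ have the same hidden outputs at $x$. Suppose that they agree at layer $k-1$, where $k\ge k_0$, and consider row $i$. Write $R=R_k$, $a=(g_{k,i})_-$ and $a_j=(g_{k-1,j})_-$.

If $a>(1+\eta)R$, then (10) gives $z_{k,i}(x)<0$. The whole row is pruned, and the neuron outputs zero in both networks. This case alone proves the claim about the neuron deletions.

Now let $a\le(1+\eta)R$. Let $J$ be the set of indices $j$ such that $(k,i,j)$ is pruned and $(k-1,j)$ is active at $x$. If $J$ is empty, the pre-activation is unchanged. Otherwise, every $j\in J$ satisfies
$$z_{k-1,j}(x)-g_{k-1,j}>a_j\ge\Gamma_{k,i,j}-a>\eta R.$$
Since $\sqrt q\,\eta\ge2$, (10) forces $|J|<q$.

We claim that $z_{k,i}(x)\le-\eta R$. If not, then $|z_{k,i}(x)-g_{k,i}|\ge\max\{a-\eta R,0\}$. Take $I=\{(k,i),(k-1,j)\}$ with $j\in J$. By the triangle inequality in the plane, the left side of (10) is at least $\Gamma_{k,i,j}-\eta R>(1+\eta)R$. This contradiction proves the claim.

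For $j\in J$ we have $g_{k-1,j}<0$, so $z_{k-1,j}(x)\le2R$ by (10). Thus
$$(u_{k-1}(x))_j=\sqrt{\frac2d}\,z_{k-1,j}(x)\frac{\|y_{k-2}(x)\|}{\|y_{k-1}(x)\|}\le\frac{6R}{\sqrt d}.$$
The entries of $w_{k,i}$ are at most $\log d$ in absolute value. Pruning therefore changes $z_{k,i}(x)$ by at most $6qR\log d/\sqrt d<\eta R$. The neuron is inactive in both networks, which completes the induction. ∎

### B.2 Proof of Theorem 1(b)

A mask that is lossless under (U) is lossless under (P), with the same $H$ and the uniform measure. So it suffices to treat (P).

Call a weight *essential* if $k<k_0$ or $\Gamma_{k,i,j}\le(1-\eta)R_k$. Let $U_{k,i,j}$ be the set of inputs that use it. By Lemma 6, it suffices to prove that w.o.p.
$$\mu(U_{k,i,j})>e^{-H}\quad\text{for every essential weight.} \tag{12}$$

**Step 1: a sample of inputs.** Put $\theta=\eta/10$. Draw $\lfloor e^{(1-\theta)H}\rfloor$ independent points from $\mu$, independently of the weights. Discard every point that lies within $r_*$ of another sample point or of some $e_a$. By (1), each point is discarded with probability at most $e^{-\theta H/2}$. By Markov's inequality, w.o.p. at least half of the points remain. Call the remaining set $P$, and condition on the sample.

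W.o.p., the conclusions of Lemmas 3(b) and 4 hold for all pairs in $P$. In particular, $y_{l-1}$ does not vanish on $P$. The conclusions at layer $j$ depend only on the first $j$ layers, so we may use them when conditioning on those layers.

**Step 2: layers $k\ge k_0$.** Fix $(k,i,j)$, and fix positive multiples $a,a'$ of $\theta$ with $a^2+a'^2\le1-2\theta$. Choose in $P$ at least $\frac18e^{(1-\theta-a^2)H}$ disjoint blocks of size $\lceil e^{a^2H}\rceil$.

Condition on the first $k-2$ layers. By Lemma 2(b), each block contains w.o.p. a point with $\xi_{k-1,j}(x)\ge(a-\theta)R_k$. By Markov's inequality, w.o.p. at least half of the blocks do. This gives more than $\lceil e^{a'^2H}\rceil$ points, and they are determined by the first $k-1$ layers.

Now condition on those layers, and apply Lemma 2(b) to the row $w_{k,i}$ and $\lceil e^{a'^2H}\rceil$ of these points. W.o.p., some $x\in P$ satisfies
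$$\xi_{k-1,j}(x)\ge(a-\theta)R_k,\qquad \xi_{k,i}(x)\ge(a'-\theta)R_k. \tag{13}$$
There are polynomially many choices of $(k,i,j,a,a')$, so w.o.p. this holds for all of them.

Given an essential weight, let $a$ be the least multiple of $\theta$ that is at least $(g_{k-1,j})_-/R_k+2\theta$. Define $a'$ in the same way from $g_{k,i}$. Then
$$\sqrt{a^2+a'^2}\le1-\eta+3\sqrt2\,\theta\le1-5\theta,$$
so (13) is available. By (9), both pre-activations at that input are at least $(\theta-o(1))R_k>0$. The input therefore uses the weight.

**Step 3: layers $k<k_0$.** By (5) and the definition of $P$, the images of $P$ at every layer $0\le j<k_0$ are at mutual distances at least $c\log^2d/\sqrt H$. Use blocks of size $\lceil e^{H/3}\rceil$.

Given the first $k-2$ layers, Lemma 2(a) and Markov's inequality show that, w.o.p., at least half of the blocks contain a point at which $(k-1,j)$ is active. This gives more than $e^{H/3}$ points. Given the first $k-1$ layers, a second application of Lemma 2(a) shows that, w.o.p., $(k,i)$ is active at one of them. That point uses the weight.

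**Step 4: from the sample to the measure.** We have shown that, w.o.p., the sample meets $U_{k,i,j}$ for every essential weight. On the other hand, the sample is independent of the weights. The probability that it meets any set $U_{k,i,j}$ of measure at most $e^{-H}$ is therefore at most $ld^2e^{-\theta H}$. Together, these two statements prove (12). ∎

### B.3 Proof of Theorem 2

Let $C_k(\rho)$ be the number of weights of layer $k$ with score above $\rho$. By Theorem 1, w.o.p. $N_k=0$ for $k<k_0$, and
$$C_k((1+2\eta)R_k)\le N_k\le C_k((1-\eta)R_k)\qquad(k_0\le k<l). \tag{14}$$
The mask $M^\eta$ achieves all the lower bounds at once. It remains to count scores.

By Lemma 3(b), w.o.p. $u_{k-1}(e_1)$ is a flat unit vector for all $2\le k<l$. Whenever it is not, replace the variables $g_{k,i}$ by fresh standard normal variables. W.o.p., this changes nothing. Given the earlier layers, the variables $g_{k,1},\dots,g_{k,d}$ are then independent. Their distribution functions are within $Cd^{-1/2}$ of $\Phi$, by the Berry–Esseen bound. By Lemma 1, for every fixed $a\ge0$,
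$$\mathbb P\big((g_{k,i})_-^2\ge2a\log d\ \big|\ \text{earlier layers}\big)=d^{-a+o(1)}. \tag{15}$$

Fix an integer $n$ and let $k\ge3$. If $\Gamma_{k,i,j}^2\ge2a\log d$, then for some integer $0\le m<n$ its two summands are at least $2a\frac mn\log d$ and $2a\frac{n-1-m}n\log d$, respectively. Apply (15) twice and then let $n\to\infty$. This gives
$$\mathbb P\big(\Gamma_{k,i,j}^2\ge2a\log d\big)\le d^{-a+o(1)}. \tag{16}$$

(a) Let $\gamma,\gamma'$ be independent standard normal variables. Separating the cases in which one or both are negative gives, for $\rho\ge0$,
$$\mathbb P\big(\gamma_-^2+\gamma_-'^{\,2}>\rho^2\big)=2\cdot\tfrac12\Phi(-\rho)+\tfrac14e^{-\rho^2/2}=\psi(\rho).$$
By Hoeffding's inequality on a grid of quantiles, w.o.p. the empirical distribution function of $(g_{k,i})_i$ is uniformly within $o(1)$ of $\Phi$ for every $k\ge2$.

If one of the two variables in a score is fixed, the score exceeds $\rho$ on a half-line or on the whole line. We may thus replace the two empirical laws by the normal law one at a time. This gives $C_k(\rho)/D=\psi(\rho)+o(1)$, uniformly in $k\ge k_0$ and $\rho\ge0$.

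Since $\rho|\psi'(\rho)|$ is bounded, (14) yields $|N_k/D-\psi(R_k)|\le C\eta+o(1)$ for $\eta\le1/2$, with $C$ absolute. For $k<k_0$ we have $N_k=0$ and $\psi(R_k)=o(1)$. Letting $\eta\to0$ sufficiently slowly proves (a).

(b) Here $k\ge k_0$ and $R_k^2=(4\alpha+o(1))\log d$. By (16),
$$\mathbb E\,C_k((1-\eta)R_k)\le D^{1-\alpha(1-\eta)^2+o(1)}.$$
With $\eta$ small, Markov's inequality and (14) give the upper bound, and give $N_k=0$ when $\alpha>1$.

If $\alpha<1$, fix $a\in(\alpha,1)$ and choose $\eta$ with $(1+2\eta)^2\alpha<a$. By (15) and Chernoff's inequality, w.o.p. each of the layers $k-1$ and $k$ has $d^{1-a+o(1)}$ neurons with $g_-^2\ge2a\log d$. Every weight between these two groups has score above $(1+2\eta)R_k$. Hence $N_k\ge D^{1-a+o(1)}$, and we let $a\downarrow\alpha$. ∎

### B.4 Proof of Theorem 3

By passing to subsequences, we may assume that $\log H/\log d\to\beta>0$. Both thresholds then equal $d^{\beta/2+o(1)}$ and exceed $k_0$, and
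$$R_{l_{\rm w}}^2=(4+\beta+o(1))\log d,\qquad R_{l_{\rm n}}^2=(2+\beta+o(1))\log d.$$
We apply Theorem 1 with $\eta=\theta/8$.

**Weights.** Suppose that $l\le(1-\theta)l_{\rm w}$. There is a fixed $a>2+\beta/2$ with $(1-\eta)^2R_k^2\ge2a\log d$ for all $k<l$. The internal layers contain at most $d^{2+\beta/2+o(1)}$ weights. By (16) and a union bound, all of them are essential with probability tending to one. Theorem 1(b) then shows that none can be pruned.

Suppose that $l\ge(1+\theta)l_{\rm w}$. There is a fixed $a\in(1,1+\beta/4)$ with $(1+2\eta)^2R_k^2<4a\log d$ for all $k\ge(1+\theta/2)l_{\rm w}$. This range contains $d^{\beta/2+o(1)}$ disjoint pairs of consecutive hidden layers.

Given the earlier layers, (15) shows that both layers of a pair contain a neuron with $g_-^2\ge2a\log d$ with probability at least $d^{2(1-a)-o(1)}$. Since $\beta/2+2(1-a)>0$, some pair does so with probability tending to one. The mask $M^\eta$ prunes the weight between these two neurons.

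**Neurons.** Suppose that $l\le(1-\theta)l_{\rm n}$. There is a fixed $a>1+\beta/2$ with $(1-\eta)^2R_k^2\ge2a\log d$ for all $k<l$, and there are at most $d^{1+\beta/2+o(1)}$ hidden neurons. By (15), with probability tending to one, $(g_{k,i})_-\le(1-\eta)R_k$ for all $k\ge k_0$ and all $i$.

W.o.p., every hidden layer also has a neuron with $g>0$. Hence every neuron in a layer $k\ge k_0$ has an essential incoming weight. All weights in the internal layers $k<k_0$ are essential as well. By Theorem 1(b), no neuron can be pruned.

Suppose finally that $l\ge(1+\theta)l_{\rm n}$. There is a fixed $a<1+\beta/2$ with $(1+\eta)^2R_k^2<2a\log d$ for all $k\ge(1+\theta/2)l_{\rm n}$. These layers contain $d^{1+\beta/2+o(1)}$ hidden neurons. Revealing them in order and using (15), we find one with $g_{k,i}<-(1+\eta)R_k$ with probability tending to one. By Theorem 1(a), pruning all such neurons is lossless. ∎
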